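# The Price of Pre-training for Generalization in RL: Minimax Rates with and without Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is pre-trained on sampled environments pays for every episode it runs in them. We determine this cost, up to logarithmic factors, for arbitrary distributions over MDPs with $S$ states, $A$ actions and horizon $H$. If fine-tuning is allowed and $m$ policies cover the distribution, then $T$ pre-training episodes give $K$-episode test regret $\tilde O(\sqrt{(m-1)K}+K\sqrt{mS^2AH^2/T})$. This is optimal whenever it is below $\min\{K,\sqrt{SK}\}$, and it answers a question of Ye, Chen, Wang and Du for tabular environments. Without fine-tuning, an $\epsilon$-optimal policy in expectation costs $\tilde\Theta(S^2AH^2/\epsilon^2)$ episodes, where the previous bound was $\tilde O(S^3A^2H^3/\epsilon^4)$. This is $SH$ times the cost of solving one MDP, even when all environments share an optimal policy. We also find the minimax error for every way of dividing the episodes among environments. The lower bounds assume a horizon that is at least polylogarithmic.

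## 1 Introduction

A reinforcement learning (RL) agent is often deployed in an environment it has never seen. The usual preparation is to pre-train it on many environments from one distribution $\mathbb D$, such as randomized simulators or generated game levels. In supervised learning, one training example reveals the loss of every hypothesis. A training environment reveals nothing until it is explored. The cost of pre-training is therefore a number of episodes, and the agent must decide how to divide them.

Ye et al. (2023) gave guarantees for this problem that need no similarity between environments. With fine-tuning, their algorithm PCE has regret $\tilde O(\sqrt{\mathcal C(\mathbb D)K})$, where $\mathcal C(\mathbb D)$ counts the MDPs needed to carry most of the probability. This count can be exponentially large even if one policy is optimal everywhere, and they asked whether the size of a *policy* cover can replace it.

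Without fine-tuning, their algorithm OMERM samples $\tilde O(SAH/\epsilon^2)$ environments and runs $\tilde O(S^2AH^2/\epsilon^2)$ episodes in each. Neither result comes with a lower bound on pre-training. This leaves a basic question open: *how many episodes does generalization cost, and how must they be spent?*

**Main contributions.** We answer this question in both settings.

- **With fine-tuning,** the policy cover size $m$ can replace $\mathcal C(\mathbb D)$. Limited pre-training adds $\tilde O(K\sqrt{mS^2AH^2/T})$ to the regret. We prove a matching lower bound for all regret levels up to $\sqrt{SK}$. For $K\le S$, this determines the minimax regret in all of $S,A,H,m,K,T$.

- **Without fine-tuning,** the minimax number of episodes is $\tilde\Theta(S^2AH^2/\epsilon^2)$. It is the product of $SAH$, the cost of exploring one environment to constant accuracy, and $SH/\epsilon^2$, the supervised sample complexity of the policy class. Sharing exploration across environments cannot reduce this product.

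- **For every allocation of episodes,** we find the minimax error. If the $j$-th most used environment may receive $n_j$ episodes, the error without fine-tuning is
$$\tilde\Theta\Big(\max_{j\ge1}\ \min\Big\{1,\frac{SAH}{n_j}\Big\}\cdot\min\Big\{1,\sqrt{\frac{SH}{j}}\Big\}\Big).$$
In particular, no environment needs more than $\tilde O(SAH/\epsilon)$ episodes, although solving it would take $\tilde\Theta(SAH/\epsilon^2)$.

The upper bounds hold for any finite policy class, and each environment may have its own states. All results concern sample complexity. We make no claim of computational efficiency.

## 2 Related Works

**Generalization and Meta-RL.** The closest work is Ye et al. (2023). We know of no better bound on total episodes for arbitrary distributions. Tamar et al. (2022) and Rimon et al. (2022) count training environments and allow unlimited access to each. Wang et al. (2025) study offline data. Malik et al. (2021) prove hardness for exponentially large state spaces. Mutti and Tamar (2024) and Mutti et al. (2025) study test regret for finite, separated task sets. Ge et al. (2025) learn policy covers for parametric tasks and adapt by trying their members, as our test stage does.

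**Provably Efficient Exploration.** Solving one MDP takes $\tilde\Theta(SAH/\epsilon^2)$ episodes in our normalization (Domingues et al., 2021; Zhang et al., 2024). Chen and Zhang (2026) study several rewards in one MDP. We need data that cover every policy. The coverage guarantees of Jin et al. (2020), Li et al. (2024) and Ridel and Cohen (2026) cost at least $S^2A\,\mathrm{poly}(H)$ episodes. That is a lower-order term in their problems, but we would pay it in every environment, so we prove a sharper coverage lemma. Its proof uses minimax duality as in Bubeck et al. (2015), the $1/n$ bonus of Ménard et al. (2021), and posterior occupancy flows related to those of Tarbouriech et al. (2023).

**Latent MDPs and Other Techniques.** One episode per environment gives a latent MDP, for which exponential lower bounds are known (Kwon et al., 2021). Our estimators are instances of multilevel Monte Carlo (Giles, 2008), which Pla et al. (2026) apply to MDPs with exogenous contexts. Replay from stored lists of transitions appears in Mandel et al. (2016). Abbasi-Yadkori et al. (2013) use parities to show computational hardness under changing transitions. Lemma D.2 follows the polynomial method for limited independence (Even et al., 1998; Gopalan and Yehudayoff, 2020).

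## 3 Preliminary and Framework

**Notations.** The letters $C,c$ denote positive universal constants that may change between lines. Tildes hide logarithmic factors. For a distribution $p$, we write $pf$ for the mean of $f$. The squared Hellinger distance is $\mathsf h^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$. It satisfies $\mathsf h^2\le\min\{2,\mathrm{KL}\}$ and $\mathrm{TV}\le\mathsf h$.

### 3.1 Episodic MDPs

An MDP $M$, also called a task, has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. A *triple* $x=(h,s,a)$ consists of a step, a state and an action, and $X=SAH$ is the number of triples. Each visit to $x$ independently produces an *outcome*: a reward and a next state. The next state has law $P_x$.

Rewards are nonnegative and sum to at most $1$ on every possible trajectory. Ye et al. also allow sub-Gaussian noise at each step. Our lower bounds apply to their model, while our upper bounds use bounded returns.

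A policy may depend on the history within an episode. Its value is $V_M^\pi$, and the optimal value is $V_M^*$. A trajectory $\tau$ visits triples $x_1,\dots,x_H$, and $G(\tau)$ is its total reward capped at $1$.

### 3.2 RL Generalization Formulation

During pre-training, the agent draws tasks independently from an unknown $\mathbb D$ and runs at most $T$ episodes in total. It may move between tasks adaptively. It is then tested on a fresh $M\sim\mathbb D$.

Fix a finite policy class $\Pi$ and put $d=1+\log|\Pi|$. The main example is the class $\Pi_{\rm Mar}$ of deterministic Markov policies, for which $d=\tilde O(SH)$. Values are affine in each action distribution $\pi_h(\cdot\mid s)$, so $\Pi_{\rm Mar}$ contains a maximizer of $\mathbb E_MV_M^\pi$ over all Markov policies.

**With Test-time Interaction.** The agent plays $\pi_1,\dots,\pi_K$ in $M$, and
$$\mathrm{Reg}_K=\mathbb E\sum_{k=1}^K\big(V_M^*-V_M^{\pi_k}\big).$$
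The expectation includes pre-training. The quality of the best cover by $m$ policies is
$$\mathrm{gap}_m(\mathbb D)=\min_{\Pi'\subseteq\Pi,\ 1\le|\Pi'|\le m}\ \mathbb E_M\Big[V_M^*-\max_{\pi\in\Pi'}V_M^\pi\Big].$$

**Without Test-time Interaction.** The agent outputs one policy $\hat\pi$, which need not lie in $\Pi$. Its error is
$$\mathrm{Err}=\max_{\pi\in\Pi}\mathbb E_MV_M^\pi-\mathbb E\,V_M^{\hat\pi}.$$
A *profile* is an integer sequence $\mathbf n=(n_1\ge n_2\ge\dots\ge0)$ with sum $T\ge1$. An agent *follows* $\mathbf n$ if its $j$-th most used task always receives at most $n_j$ episodes.

The lower bounds use the following condition, with a sufficiently large universal $C$.

**Assumption 3.1.** $S\ge20$, $A\ge2$ and $H\ge C\Lambda^2$, where $\Lambda=\lceil\log_2(200S^2T)\rceil$.

Some condition on the horizon is necessary. Uniform play with importance weighting has error $O(\sqrt{A^Hd/T})$ with one episode per task (cf. Kearns et al., 1999). This beats our rates when $A^H$ is much smaller than $SAH$.

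## 4 Results for the Setting with Test-time Interaction

### 4.1 Algorithm

We first need a measure of how well a task has been explored. A *quota* $\kappa$ assigns a nonnegative integer to each triple, representing the amount of data held there. Define
$$w_\kappa(\tau)=\prod_{h=1}^H\frac{\kappa(x_h)}{1+\kappa(x_h)},\qquad \mathrm{esc}_M(\kappa)=\max_\pi\mathbb E_M^\pi[1-w_\kappa(\tau)].$$
If each visit to $x$ kills the trajectory with probability $1/(1+\kappa(x))$, then $\mathrm{esc}_M(\kappa)$ is the largest probability of being killed. It is nonincreasing in $\kappa$. By dynamic programming, a Markov policy attains the maximum.

For an exploration strategy, let $\nu(x)$ be its number of visits to $x$. Let $\mathrm{med}(x)$ be the largest integer $t$ with $\Pr(\nu(x)\ge t)\ge1/2$.

**Lemma 4.1 (Coverage).** For every $n\ge1$ there is a randomized $n$-episode strategy $\mathsf E_n$, depending only on $S,A,H,n$, such that in every MDP
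$$\mathrm{esc}_M(\mathrm{med})\le CX\log(2S)\log(2n)/n.$$

The proof is in Appendix A. Set $L=\lceil C_0\log(2XT)\rceil$ and $\alpha_l=\min\{1,C_1XL^22^{-l}\}$, for large constants $C_0,C_1$. The algorithm explores many tasks coarsely and uses fewer, more deeply explored tasks to correct the bias.

**Algorithm 1: MPS (Multilevel Policy Selection).**

*Input:* a finite candidate set and depths $\bar l=l_1\ge l_2\ge\dots$. For $l\ge1$, let $N_l=|\{i:l_i\ge l\}|$. For each $i$ with $l_i\ge1$, draw a task and do the following.

1. *Set quotas.* Put $\kappa_0=0$. For $l=1,\dots,l_i$, run $\mathsf E_{2^l}$ independently $4L$ times. Let $\tilde\kappa_l(x)$ be the $L$-th largest visit count at $x$, and put $\kappa_l=\max\{\kappa_{l-1},\tilde\kappa_l\}$.
2. *Collect data.* For $l=1,\dots,l_i$, run $\mathsf E_{2^l}$ another $16L$ times. Append each outcome of these runs to a list for its triple. The *level-$l$ data* are the first $L\kappa_l(x)$ entries of each list. If a list is too short, stop and return any candidate.
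3. *Compute increments.* For each $l\le l_i$ and each candidate, compute the number $Y_{i,l}$ specified below.

*Output:* a candidate maximizing $\sum_{l=1}^{\bar l}N_l^{-1}\sum_{i\le N_l}Y_{i,l}$.

A task of depth $l$ uses at most $40L2^l$ episodes.

**Pre-training Stage.** The candidates are the nonempty sets $\Pi'\subseteq\Pi$ of size at most $m$. Choose the depths so that $N_l=\lfloor T/(40L^22^l)\rfloor$.

To evaluate $\pi$ at level $l\ge1$, simulate $\lfloor1/\alpha_l\rfloor$ episodes from the level-$l$ data. Each visit to $x$ consumes the next entry of its list. An episode that finds no entry stops and scores zero. The lists are reset for each evaluation.

Let $\hat V_l^\pi$ be the average score, with $\hat V_0^\pi=0$. The increment $Y_{i,l}(\Pi')$ is
$$\max_{\pi\in\Pi'}\hat V_l^\pi-\max_{\pi\in\Pi'}\hat V_{l-1}^\pi,$$
clipped to have absolute value at most $4\sqrt{L\alpha_{l-1}}$.

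**Fine-tuning Stage.** Treat the selected policies as arms and run MOSS. With $m$ arms and rewards in $[0,1]$, its expected regret is $O(\sqrt{mK})$ (Audibert and Bubeck, 2009).

### 4.2 Regret Upper Bound

**Theorem 4.2.** For every $\mathbb D,\Pi,m,K,T$, this algorithm uses at most $T$ pre-training episodes and satisfies
$$\mathrm{Reg}_K\le K\,\mathrm{gap}_m(\mathbb D)+C\sqrt{(m-1)K}+CL^4K\sqrt{\frac{m\,SAH\,d}{T}}.$$

The proof is in Appendix B. Suppose $m$ Markov policies cover $\mathbb D$ with gap $O(\sqrt{m/K})$. Then $\tilde O(S^2AH^2K)$ pre-training episodes give regret $O(\sqrt{mK})$, however large $\mathcal C(\mathbb D)$ is.

### 4.3 Regret Lower Bound

**Theorem 4.3.** Let $\Pi=\Pi_{\rm Mar}$ and let Assumption 3.1 hold. For all $m,K\ge1$ and every agent with at most $T$ pre-training episodes, some $\mathbb D$ has $\mathrm{gap}_m(\mathbb D)=0$ and
$$\mathrm{Reg}_K\ge c\min\Big\{K,\ \sqrt{SK},\ \sqrt{(m-1)K}+\frac K\Lambda\sqrt{\frac{mS^2AH^2}{T}}\Big\}.$$

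Appendices D and E contain the proof. In the hard tasks, the first part of an episode hashes the policy to one of $\Theta(S)$ states. The policy then chooses one of $\Theta(AH)$ exits. Each exit pays a bonus of order $\theta$ at one state, and this state changes from task to task.

At one secret exit, the bonus state is always the hash of a secret policy. At the others it is random. The secret exit looks random too, until the agent has gathered about $SH$ nats of information about it. Each nat costs about $S/\theta^2$ episodes, and the agent does not know which exit to study. These three factors multiply to $S^2AH^2/\theta^2$.

The number of *tasks* used by PCE does not depend on the state space. Remark E.2 shows that this property cannot be kept when passing to policy covers.

## 5 Results for the Setting without Test-time Interaction

Theorem 4.2 with $m=K=1$ already bounds the total cost. To treat every profile we need a better estimator, whose increments have size $\alpha_l$ in place of $\sqrt{\alpha_l}$.

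Run Algorithm 1 with candidate set $\Pi$. Let $l_i$ be the largest $l\ge1$ with $40L2^l\le n_i$, or $0$ if there is none. Let $\hat M_l$ be the empirical MDP of the level-$l$ data, defined arbitrarily where $\kappa_l(x)=0$. Use
$$Y_{i,l}(\pi)=\min\Big\{6\alpha_{l-1},\ \mathbb E^\pi_{\hat M_l}\big[G(\tau)\,(w_{\kappa_l}(\tau)-w_{\kappa_{l-1}}(\tau))\big]\Big\}.\tag{1}$$
This measures the reward on trajectories that become visible at level $l$. Its sampling noise averages out across tasks. Apart from negligible events, the only bias is the reward that remains unseen at the deepest level.

With the convention $a/0=\infty$, define
$$\Phi_{\mathbf n}(a,b)=\max_{j\ge1}\ \min\{1,a/n_j\}\cdot\min\{1,\sqrt{b/j}\}.$$

**Theorem 5.1.** Let $\mathbf n$ be any profile.

1. For every $\mathbb D$ and $\Pi$, the algorithm above follows $\mathbf n$ and has $\mathrm{Err}\le CL^4\,\Phi_{\mathbf n}(SAH,d)$.
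2. Let $\Pi=\Pi_{\rm Mar}$ and let Assumption 3.1 hold. For every agent following $\mathbf n$, some $\mathbb D$ has $\mathrm{Err}\ge c\,\Phi_{\mathbf n}(SAH/\Lambda,SH/\Lambda)$.

The two parts are proved in Appendices C and F. For $\epsilon<1$, the inequality $\Phi_{\mathbf n}(a,b)\le\epsilon$ is equivalent to
$$n_j\ge\frac a\epsilon\min\{1,\sqrt{b/j}\}\quad\text{for every }j<b/\epsilon^2.\tag{2}$$
Up to logarithmic factors there is therefore one minimal profile, which every successful profile dominates term by term.

**Corollary 5.2.** Let $\Pi=\Pi_{\rm Mar}$, $S\ge20$, $A\ge2$, $\epsilon\le c$ and $H\ge C\log^2(SAH/\epsilon)$.

1. The minimax number of episodes for $\mathrm{Err}\le\epsilon$ is $\tilde\Theta(S^2AH^2/\epsilon^2)$. This remains true if all tasks are promised to share an optimal policy.
2. Among profiles whose nonzero entries are equal, the smallest total that guarantees $\mathrm{Err}\le\epsilon$ for every $\mathbb D$ is $\tilde\Theta(S^2AH^2/\epsilon^3)$.

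*Proof.* The right side of (2) sums to at most $2ab/\epsilon^2$, which gives the first upper bound. The first lower bound is Theorem 4.3 with $m=K=1$, since $\mathrm{Err}=\mathrm{Reg}_1$ when $\mathrm{gap}_1=0$. An equal profile satisfies (2) exactly when it has at least $\lceil b/\epsilon^2\rceil-1$ nonzero entries, each at least $a/\epsilon$. Both parts of Theorem 5.1 then give the second claim. ∎

## 6 Conclusion and Future Work

Generalizing over an arbitrary distribution of tabular MDPs costs $\tilde\Theta(SH)$ times as much as solving one of them. A shared optimal policy does not lower this cost. Most training tasks need only coarse exploration, but about $SH$ of them need about $SAH/\epsilon$ episodes.

Three questions remain. Our fine-tuning lower bound stops at $\sqrt{SK}$, while learning from scratch gives $\tilde O(\sqrt{SAHK})$, and we do not know the tradeoff between these levels. The rates for very short horizons are also open. Finally, $\mathsf E_n$ comes from the minimax theorem, and an explicit polynomial-time version would be useful.

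## A Omitted proof for Lemma 4.1

**A game.** Nature chooses transitions $P$, a Markov policy $\pi$ and killing probabilities $\gamma(x)\in[0,1]$. For $x=(h,s,a)$, put
$$\mu(x)=\mathbb E^\pi_P\Big[\mathbb I[x_h=x]\prod_{t<h}(1-\gamma(x_t))\Big],\qquad e(x)=\mu(x)(1-\gamma(x)).$$
The explorer runs $n$ episodes in $P$, ignores rewards, and pays
$$\mathbb E\sum_x\mu(x)\min\{\gamma(x),1/(1+\nu(x))\}.\tag{3}$$

Suppose a randomized explorer always pays at most $\delta$. Take $\gamma=1/(1+\mathrm{med})$. Since $\Pr(\nu(x)\le\mathrm{med}(x))\ge1/2$, the payment is at least $\frac12\sum_x\mu(x)\gamma(x)=\frac12\mathbb E^\pi_P[1-w_{\rm med}]$. Hence $\mathrm{esc}_M(\mathrm{med})\le2\delta$.

The explorer has finitely many deterministic strategies, and payments lie in $[0,1]$. By the minimax theorem, it suffices to achieve $\delta=CX\log(2S)\log(2n)/n$ on average under each known, finitely supported prior on $(P,\pi,\gamma)$. Fix such a prior.

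**The strategy.** Put $\omega_x=e(x)+1/n\in[1/n,2]$. Let $\mathbb E_{j,h}$ denote expectation given the history up to state $s_h$ of episode $j$. Define
$$R_x^{j,h}=\mathbb E_{j,h}[P_x],\qquad Q_x^{j,h}=\mathbb E_{j,h}[\omega_xP_x]\,/\,\mathbb E_{j,h}[\omega_x].$$
Let $\nu_j(x)$ count visits before episode $j$, and put $b_j(x)=1/(1+\nu_j(x))$. In episode $j$, act greedily for
$$U^j_{H+1}=0,\qquad U^j_h(s)=\max_a\min\{1,\ b_j(x)+Q_x^{j,1}U^j_{h+1}\}.$$

**Step 1: $U^j_1$ bounds the payment.** Write bars for $\mathbb E_{j,1}$, and put $\rho_j(x)=\mathbb E_{j,1}[\mu(x)\min\{\gamma(x),b_j(x)\}]$. Then $\rho_j\le\bar\mu b_j$ and $\rho_j+\bar e\le\bar\mu$. Therefore
$$\bar\mu(x)U^j_h(s)\ge\rho_j(x)+\bar e(x)Q^{j,1}_xU^j_{h+1}\ge\rho_j(x)+\mathbb E_{j,1}[e(x)P_xU^j_{h+1}]-1/n.$$
Sum over $x$. The flow identity $\sum_{a'}\mu(h+1,s',a')=\sum_{s,a}e(h,s,a)P_{h,s,a}(s')$ makes the sum telescope to
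$$\sum_x\rho_j(x)\le U^j_1(s_1)+X/n.$$
Counts only increase, so the prior mean of (3) is at most $\mathbb E\,U^j_1(s_1)+X/n$ for every $j$.

**Step 2: passing to the real trajectory.** Let $\psi(t)=t+t^2$. For distributions $Q,R$ and a function $f$ with values in $[0,1]$,
$$\psi(Qf)\le R\psi(f)+12\,\mathsf h^2(Q,R).\tag{4}$$
To see this, put $g=f-Qf$ and $\mathsf h=\mathsf h(Q,R)$. We have $Q-R=(\sqrt Q-\sqrt R)^2+2\sqrt R(\sqrt Q-\sqrt R)$ and $Qg=0$. Cauchy–Schwarz gives $|Rg|\le\mathsf h^2+2\mathsf h\sqrt{Rg^2}$. Thus
$$\psi(Qf)-R\psi(f)=-(1+2Qf)Rg-Rg^2\le3\mathsf h^2+6\mathsf h\sqrt{Rg^2}-Rg^2\le12\mathsf h^2.$$

Given the history, $s_{h+1}$ has law $R^{j,h}_{x_h}$. Also, $\psi$ is increasing and $3$-Lipschitz on $[0,1]$. Applying (4) at each step of episode $j$ gives
$$\mathbb E\,U_1^j(s_1)\le\mathbb E\sum_h\Big[3b_j(x_h)+24\mathsf h^2(Q^{j,h}_{x_h},R^{j,h}_{x_h})+24\mathsf h^2(Q^{j,1}_{x_h},Q^{j,h}_{x_h})\Big].\tag{5}$$

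**Step 3: summing over episodes.** Fix $x=(h,s,a)$. We bound its total contribution to each term of (5). The bonuses sum to at most $1+\log n$.

For the second term, consider the posterior mean of $\omega_x$. Its negative logarithm is a submartingale with range at most $\log(2n)$. By Bayes' rule, a visit to $x$ with next state $s'$ multiplies this mean by $Q_x^{j,h}(s')/R_x^{j,h}(s')$. The submartingale's expected increment at that visit is $\mathrm{KL}(R_x^{j,h}\|Q_x^{j,h})$. The expected sum of these squared Hellinger distances is therefore at most $\log(2n)$.

For the third term, use the tilted law $d\tilde{\mathbb P}=\omega_x\,d\mathbb P/\mathbb E\omega_x$. Under it, the sequence
$$Q_x^{1,1},\,Q_x^{1,h},\,Q_x^{2,1},\,Q_x^{2,h},\dots$$
consists of conditional means of $P_x$, so it is a martingale. Call it $(Q_t)$, with filtration $(\mathcal G_t)$, and put $Z_t=\mathsf h^2(Q_t,Q_{t+1})\le2$.

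The conditional mean of $\mathrm{KL}(Q_{t+1}\|Q_t)$ equals the expected drop in Shannon entropy from $Q_t$ to $Q_{t+1}$. Hence
$$\tilde{\mathbb E}\Big[\sum_{t'\ge t}Z_{t'}\ \Big|\ \mathcal G_{t+1}\Big]\le\lambda:=2+\log S.$$
Let $Z=\sum_tZ_t$. Bound $Z^k$ by $k!\sum_{t_1\le\dots\le t_k}Z_{t_1}\cdots Z_{t_k}$ and sum out the last index repeatedly. This gives $\tilde{\mathbb E}Z^k\le k!\lambda^k$, and so $\tilde{\mathbb E}e^{Z/(2\lambda)}\le2$. Since $d\mathbb P/d\tilde{\mathbb P}\le2n$, Jensen's inequality gives $\mathbb EZ\le2\lambda\log(4n)$.

Summing (5) over $j$ now gives $\sum_j\mathbb EU_1^j(s_1)\le CX\log(2S)\log(2n)$. Step 1 completes the proof. ∎

## B Omitted proof for Theorem 4.2

### B.1 Facts shared by both upper bounds

Put $\zeta=10XLe^{-L/50}$. For $C_0$ large, $\zeta\le(LT)^{-3}$ and $\bar l\le L$.

For each task, generate the outcomes of the collection runs from infinite i.i.d. lists, one per triple. Given the task, these lists are independent of each other and of the quotas. The *ideal algorithm* reads its data directly from them. It agrees with Algorithm 1 unless a collected list is too short. For fixed $l$, its increments are i.i.d. across tasks.

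**Lemma B.1.** For each task, with probability at least $1-\zeta$, no list is too short and $\mathrm{esc}_M(\kappa_l)\le\alpha_l$ at every level.

*Proof.* Fix $l$ and $x$, and let $\nu(x)$ be the count in a fresh run of $\mathsf E_{2^l}$. By Hoeffding's inequality, $\tilde\kappa_l(x)<\mathrm{med}(x)$ has probability at most $e^{-L/2}$.

Let $t$ be the least integer with $\Pr(\nu(x)\ge t)<1/8$. The same inequality gives $\Pr(\tilde\kappa_l(x)\ge t)\le e^{-L/8}$. If $\tilde\kappa_l(x)<t$, each of the $16L$ collection runs makes at least $\tilde\kappa_l(x)$ visits with probability at least $1/8$. By a Chernoff bound, at least $L$ of them do so, except with probability $e^{-L/4}$.

Take a union bound over $l$ and $x$, and apply Lemma 4.1. ∎

**Lemma B.2.** Let $J$ map the candidates to $[0,1]$, and suppose there are at most $e^{d'}/2$ candidates. Suppose that for every candidate the ideal increments satisfy $|Y_{i,l}|\le\beta_l$ and $|\sum_l\mathbb EY_{1,l}-J|\le\beta$. Then the expected suboptimality in $J$ of the output is at most
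$$2\beta+4\sum_{l=1}^{\bar l}\beta_l\min\{1,\sqrt{d'/N_l}\}+T\zeta.$$

*Proof.* By Hoeffding's lemma and the sub-Gaussian maximal inequality, the expected largest deviation of a level-$l$ average from its mean is at most $2\beta_l\min\{1,\sqrt{d'/N_l}\}$. Add these bounds and the bias. An empirical maximizer loses at most twice the uniform estimation error. The real and ideal algorithms differ with probability at most $T\zeta$. ∎

**Task-specific states.** Suppose each task has its own set of at most $S$ states per step, inside a countable observation space. Give each newly seen noninitial state a uniformly random unused label for its step, and run the explorer on the labels. This has the same law as fixing a random labelling in advance, so Lemma B.1 applies conditionally on that labelling. Policies are evaluated on the original observations. Both upper bounds therefore hold in this setting too.

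### B.2 Proof of the theorem

The number of episodes is at most $\sum_l40L2^lN_l\le T$. We may assume $m\le T$ and $N_1\ge1$, since otherwise the claimed bound exceeds $K$.

Fix a task, a policy $\pi$, a level $l$ and quotas with $\mathrm{esc}_M(\kappa_l)\le\alpha_l$. First simulate from the infinite lists, stopping an episode only at a triple with quota zero. The $\lfloor1/\alpha_l\rfloor$ scores are then i.i.d., with mean in $[V_M^\pi-\alpha_l,V_M^\pi]$. By Hoeffding's inequality, their average is within $2\sqrt{L\alpha_l}$ of $V_M^\pi$, except with probability $2e^{-L}$.

By the definition of $\mathrm{esc}$, an episode visits $x$ with probability at most $\alpha_l(1+\kappa_l(x))$. If $\kappa_l(x)\ge1$, the number of visits is binomial with mean at most $2\kappa_l(x)$. It exceeds $L\kappa_l(x)$ with probability at most $2^{-L}$. So the simulation stays within the level-$l$ data, except with probability $X2^{-L}$.

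Now fix a candidate $\Pi'$. With probability at least $1-2m\zeta$,
$$\Big|\max_{\pi\in\Pi'}\hat V^\pi_l-\max_{\pi\in\Pi'}V^\pi_M\Big|\le2\sqrt{L\alpha_l}\qquad(0\le l\le\bar l).$$
On this event no increment is clipped, and the increments telescope. Every increment has absolute value at most $1$. Lemma B.2 therefore applies to $J(\Pi')=\mathbb E_M\max_{\pi\in\Pi'}V_M^\pi$, with
$$d'=md,\qquad\beta_l=4\sqrt{L\alpha_{l-1}},\qquad\beta=2\sqrt{L\alpha_{\bar l}}+2m\zeta(L+1).$$

By the choice of $N_l$, both $\alpha_{l-1}/N_l$ and $\alpha_{\bar l}$ are at most $CXL^4/T$. The selected set thus has expected suboptimality at most $CL^4\sqrt{mXd/T}$. Multiply by $K$, then add $K\,\mathrm{gap}_m(\mathbb D)$ and the regret of MOSS, which is zero when $m=1$. ∎

## C Omitted proof for Theorem 5.1, part 1

**Lemma C.1.** Given the task and quotas, the ideal data satisfy $\mathrm{esc}_{\hat M_l}(\kappa_{l-1})\le6\,\mathrm{esc}_M(\kappa_{l-1})$ with probability at least $1-\zeta$.

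*Proof.* Put $b=1/(1+\kappa_{l-1})$. The largest killing probabilities in $M$ satisfy
$$U_{H+1}=0,\qquad U_h(s)=\max_a\,[\,b(x)+(1-b(x))P_xU_{h+1}\,].$$
Define $\hat U$ in the same way from the empirical transitions $\hat P$. Let $\phi(t)=6t-t^2$, so that $4\le\phi'\le6$ on $[0,1]$.

Fix $x$ with $\kappa_{l-1}(x)\ge1$. The row $\hat P_x$ uses $n\ge L\kappa_{l-1}(x)$ samples, and $U$ does not depend on them. Put $v=\mathrm{Var}_{P_x}(U_{h+1})$ and $t=L/50$. By Bernstein's inequality, except with probability $e^{-t}$,
$$(\hat P_x-P_x)\phi(U_{h+1})\le\sqrt{72vt/n}+4t/n\le v+22t/n\le v+b(x).$$
Since $P_x\phi(U_{h+1})=\phi(P_xU_{h+1})-v$, the variance cancels:
$$\hat P_x\phi(U_{h+1})\le\phi(P_xU_{h+1})+b(x).$$

Assume this holds for all such $x$. We show $\hat U_h\le\phi(U_h)$ by backward induction. Take an action attaining $\hat U_h(s)$. If $b(x)=1$ or $P_xU_{h+1}\ge1/2$, then $\phi(U_h(s))\ge1\ge\hat U_h(s)$. Otherwise,
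$$\hat U_h(s)\le2b(x)+\phi(P_xU_{h+1})\le\phi\big(P_xU_{h+1}+b(x)/2\big)\le\phi(U_h(s)).$$
Finally, $\phi(U_1)\le6U_1$. ∎

Given the task and quotas, the empirical outcome distributions are independent and unbiased wherever $\kappa_l\ge1$. A trajectory uses each triple at most once, and both weights in (1) vanish if it meets a triple with $\kappa_l=0$. Before clipping, (1) therefore has conditional mean $\mathbb E_M^\pi[G\,(w_{\kappa_l}-w_{\kappa_{l-1}})]$.

We have $0\le w_{\kappa_l}-w_{\kappa_{l-1}}\le1-w_{\kappa_{l-1}}$. By Lemmas B.1 and C.1, clipping changes the mean by at most $2\zeta$. Since $w_{\kappa_0}=0$, the unclipped means telescope to the mean of $Gw_{\kappa_{\bar l}}$. Lemma B.2 applies to $J(\pi)=\mathbb E_MV_M^\pi$, with
$$d'=d,\qquad\beta_l=6\alpha_{l-1},\qquad\beta=\alpha_{\bar l}+3L\zeta.$$

For $1\le l\le\bar l+1$, put $j=N_l+1$. Then $n_j<40L2^l$, so $\alpha_{l-1}\le CL^3\min\{1,X/n_j\}$.

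If $l\le\bar l$, then $N_l\ge j/2$, and the level-$l$ term of Lemma B.2 is at most $CL^3\Phi_{\mathbf n}(X,d)$. If $l=\bar l+1$, then $j=1$, and the same bound holds for $\alpha_{\bar l}$. There are at most $L$ levels. The terms in $\zeta$ are absorbed because $\Phi_{\mathbf n}(X,d)\ge(T+1)^{-1/2}$. ∎

## D Tools for the lower bounds

Number the actions $0,\dots,A-1$. Let $W$ be the largest power of two with $2W+3\le S$, so that $W\ge\max\{8,S/5\}$. One state is absorbing and gives no reward. Rewards are zero unless specified.

### D.1 The hash stage

Fix $q=2^g$ with $2\le q\le W$, and put
$$p=\lfloor H/(4g)\rfloor,\qquad r=\lfloor pW/(4\Lambda)\rfloor.$$
Assumption 3.1 gives $p\ge\Lambda$ and $r\ge cSH/(g\Lambda)$. It also makes $r$ larger than any prescribed constant.

The hash stage starts at step 2 and has $g$ rounds of $p$ steps. A task has an independent uniform offset $o_t\in\mathbb Z_W$ for each step $t$ of the stage. Each round outputs one bit, the parity of the sum of its actions.

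At step $t$ the state is $(o_t+z\bmod W,\ b)$. Here the integer $z$ encodes the bits of the completed rounds, and $b$ is the running parity of the current round. The task can recover $z$ from the state, so these transitions are Markov.

A *key* $u$ consists of functions $u_t:\mathbb Z_W\to\{0,1\}$. It defines the Markov policy that applies $u_t$ to the first coordinate of the state. Let $\chi_u(o)\in\{0,\dots,q-1\}$ be the output of the stage under this policy.

**Lemma D.1.** With probability at least $49/50$ over the offsets $o^0,\dots,o^T$ of $T+1$ tasks, the values $\chi_u(o^i)$ are uniform and $r$-wise independent when $u$ is uniform.

*Proof.* Among $s$ independent uniform elements of $\mathbb Z_W$, every value occurs an even number of times with probability $\mathbb E(W^{-1}\sum_{a=1}^W\varepsilon_a)^s$, where the $\varepsilon_a$ are independent uniform signs. This is zero for odd $s$. Over even $s$ it is nonincreasing and at most $(s/W)^{s/2}$. It is therefore at most $2^{-\min\{s,W/4\}}$.

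Fix a round, a set of $1\le s\le r$ tasks, and a shift $z^i\in\mathbb Z_W$ for each. The values $o^i_t+z^i$ pair up at all $p$ steps with probability at most $2^{-p\min\{s,W/4\}}\le2^{-s\Lambda}$. A union bound over all choices gives at most $g\sum_{s\ge1}(2TW2^{-\Lambda})^s\le1/50$.

Suppose no such pairing occurs, and condition on the key in all earlier rounds. The current output bits of any $r$ tasks are then linearly independent forms, over $\mathbb F_2$, in the current round's key. They are thus independent and uniform. Induct over rounds. ∎

### D.2 Products under limited independence

**Lemma D.2.** Let $k\ge2$ be even. Let $f_0,\dots,f_T$ be nonnegative, finitely valued, $4k$-wise independent random variables with mean $1$. Then
$$\mathbb E\prod_if_i\ge1-8\cdot2^{-k}\exp\Big(C\sum_i\mathbb E(\sqrt{f_i}-1)^2\Big).$$

*Proof.* Let $I_i=\mathbb I[f_i\notin[1/2,2]]$, and put
$$Z=\sum_iI_i,\qquad s_i=(f_i-1)I_i,\qquad Y=\sum_{i:I_i=0}\log f_i.$$
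Then $\prod_if_i=e^Y\prod_i(1+s_i)$. Define
$$a=\sum_{|J|<k}\prod_{i\in J}s_i,\qquad\bar a=\sum_{|J|<k}\prod_{i\in J}|s_i|,\qquad b=\sum_{j<k}\frac{Y^j}{j!},\qquad\Psi=ab-\binom Zk\bar a\,(1+b^2).$$

If $Z<k$, then $a=\prod_i(1+s_i)\ge0$, and $b\le e^Y$ because $k$ is even. If $Z\ge k$, then $\Psi\le0$. So $\Psi\le\prod_if_i$ always. Moreover, $\Psi$ is a sum of terms that each involve at most $4k$ variables. We may therefore compute $\mathbb E\Psi$ under full independence, where $\mathbb E\prod_if_i=1$.

Put $D=\prod_i(1+|s_i|)$. If $Z<k$, Taylor's theorem gives
$$\prod_if_i-\Psi\le De^{|Y|}|Y|^k/k!\le2^{-k}De^{3|Y|}.$$
If $Z\ge k$, the bounds $|a|\le\bar a\le D$ and $|b|\le e^{|Y|}$ give $\prod_if_i-\Psi\le4\binom ZkDe^{3|Y|}$. Since $\binom Zk\le2^{-k}3^Z$, in both cases
$$\prod_if_i-\Psi\le4\cdot2^{-k}\,3^ZD\,(e^{3Y}+e^{-3Y}).$$

We have $3^ZDe^{\pm3Y}=\prod_i\varphi_\pm(f_i)$, where $\varphi_\pm(t)=t^{\pm3}$ on $[1/2,2]$ and $\varphi_\pm(t)=3(1+|t-1|)$ elsewhere. For all $t\ge0$,
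$$\varphi_\pm(t)\le1\pm3(t-1)+C(\sqrt t-1)^2.$$
On $[1/2,2]$ this follows from Taylor's theorem. Elsewhere it follows from $(\sqrt t-1)^2\ge c(1+t)$. Taking expectations under full independence proves the lemma. ∎

### D.3 Planted distributions

A *null task* consists of uniform offsets $o$ and finitely valued hidden variables that are independent of $o$. For each *address* $v$ in a finite set, the hidden variables determine a symbol $\sigma_v$ that is uniform on $\{0,\dots,q-1\}$. The *planted distribution* $\mathbb D_{u,v}$ is the null distribution conditioned on $\sigma_v=\chi_u(o)$.

Draw $T$ training tasks in advance. The *record* contains their offsets, the agent's random seed and all pre-training observations. We may add side information about individual tasks to it. Under the null distribution, let $p_{i,v}$ be the posterior law of the symbol $\sigma_v$ of task $i$ given the record. Put
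$$\mathcal I_v=\sum_{i=1}^T\mathsf h^2(p_{i,v},\mathrm{Unif}).$$

**Lemma D.3.** There is a universal $c_0>0$ with the following property. Suppose the null expectation of $\mathcal I_v$, averaged over $v$, is at most $c_0r$. Then the joint law of the record and the test task under the null is within total variation $1/8$ of their law under $\mathbb D_{u,v}$ with $(u,v)$ uniform.

*Proof.* Give the test task index $0$, include its hidden variables, and let $p_{0,v}$ be the point mass at its symbol. The null prior and the likelihood of the record both factor over tasks, so the posterior does too. For fixed $v$ and uniform $u$, the likelihood ratio of the planted law to the null law is therefore
$$\mathcal L_v=\mathbb E_u\prod_{i=0}^Tq\,p_{i,v}(\chi_u(o^i)).$$

On the event of Lemma D.1, Lemma D.2 applies with $k=2\lfloor r/8\rfloor$. It gives $\mathcal L_v\ge1-8\cdot2^{-k}e^{C(\mathcal I_v+2)}$. By Markov's inequality, $\mathcal I_v\le25c_0r$ with probability at least $24/25$ over $v$ and the null record. The total variation is thus at most
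$$\mathbb E(1-\mathcal L_v)_+\le\tfrac1{50}+\tfrac1{25}+8\cdot2^{-k}e^{C(25c_0r+2)}.$$
This is at most $1/8$ when $c_0$ is small and $r$ is large. ∎

## E Omitted proof for Theorem 4.3

**Lemma E.1.** Let $q\ge2$ and $0<\theta\le1/2$. Of $q$ Bernoulli arms, one chosen uniformly has mean $(1+\theta)/2$, and the others have mean $1/2$. An adaptive procedure makes a bounded random number $n$ of pulls. Then the posterior $p$ of the good arm satisfies
$$\mathbb E\,\mathsf h^2(p,\mathrm{Unif})\le16\theta^2\,\mathbb E[n]/q.$$

*Proof.* Let $\mathbb E_\circ$ refer to the experiment in which all arms are fair. Let $\ell_z$ be the likelihood ratio of "arm $z$ is good" to this experiment. The true law has likelihood ratio $\bar\ell=q^{-1}\sum_z\ell_z$, and $p(z)=\ell_z/(q\bar\ell)$.

Put $\rho(t)=2t/(1+t)$ and $R=q^{-1}\sum_z\rho(\ell_z)$. Then $R\le2\bar\ell$ and $R\le q^{-1}\sum_z\sqrt{\ell_z}\le\sqrt{\bar\ell}$. Hence
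$$\mathbb E\,\mathsf h^2(p,\mathrm{Unif})=2-2\mathbb E_\circ\Big[\sqrt{\bar\ell}\cdot q^{-1}\sum_z\sqrt{\ell_z}\Big]\le2-2\mathbb E_\circ R^2.$$

In the fair experiment, a pull of $z$ multiplies $\ell_z$ by $1\pm\theta$ with equal probability. Since $\rho''(t)=-4/(1+t)^3$, the conditional mean change of $\rho(\ell_z)$ is at least $-2\theta^2\ell_z^2/(1+\ell_z/2)^3\ge-2\theta^2$. By convexity, that of $R^2$ is at least $-4\theta^2R/q\ge-8\theta^2\bar\ell/q$.

Initially $R=1$. Summing over pulls and changing measure with $\bar\ell$ gives $\mathbb E_\circ R^2\ge1-8\theta^2\mathbb E[n]/q$. ∎

**The tasks.** Use the hash stage with $q=W$, so that $r\ge cSH/\Lambda^2$. For the next $\lfloor H/2\rfloor$ steps, the state is the output $z$. Action $0$ waits. Any other action $a$ at step $h$ takes the exit $v=(h,a)$, receives a Bernoulli reward with mean $(1+\theta\,\mathbb I[z=\sigma_v])/2$, and leads to the absorbing state.

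The addresses are the $B=\lfloor H/2\rfloor(A-1)$ exits. Under the null, the symbols $\sigma_v$ are independent and uniform. For a small constant $c$, take
$$\theta=c\min\big\{1,\ \sqrt{q/K},\ \sqrt{m\,qB\,r/T}\big\}.$$

Call an episode *good* if it takes an exit $v$ with $z=\sigma_v$. Every task has optimal value $(1+\theta)/2$, so the regret is at least $\theta/2$ times the expected number of episodes that are not good. The Markov policy with key $u$ and exit $v$ is optimal in every task of $\mathbb D_{u,v}$.

Let $\mathbb D$ be the equal mixture of $m$ planted distributions with independent uniform keys and addresses. Then $\mathrm{gap}_m(\mathbb D)=0$.

**One component.** Consider an agent that faces a single planted distribution, with at most $T$ tasks and at most $16T/m$ episodes. Under the null, Lemma E.1 applies to each pair of a task and an exit, with the rest of the interaction treated as part of the procedure. The average of $\mathbb E\mathcal I_v$ over $v$ is therefore at most
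$$\frac{16\theta^2}{qB}\cdot\frac{16T}{m}\le c_0r.$$

Under the null, the test task is independent of the record. When a test episode takes exit $v$, its conditional probability of being good is at most $1/q+\mathsf h(p_v,\mathrm{Unif})$, where $p_v$ is the current posterior of $\sigma_v$. Lemma E.1 gives $\sum_v\mathbb E\,\mathsf h^2(p_v,\mathrm{Unif})\le16\theta^2K/q$. Each test episode is thus good with probability at most
$$1/q+4\theta\sqrt{K/q},\tag{6}$$
which is at most $1/4$ here.

The expected fraction of good episodes, given the record and the test task, lies in $[0,1]$. By Lemma D.3, its mean under the planted law is at most $1/4+1/8$.

**The mixture.** Any agent for $\mathbb D$ yields an agent for one component. Assign the real component a uniform index in $\{1,\dots,m\}$, and simulate the other components with freshly drawn keys and addresses. Abort before exceeding $16T/m$ episodes in real tasks.

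In the planted experiment without the abort, the chosen index is independent of the simulated pre-training. The expected number of real episodes is at most $T/m$, so the abort has probability at most $1/16$. The original agent's expected fraction of good episodes is therefore at most $1/4+1/8+1/16<1/2$.

Hence $\mathrm{Reg}_K\ge\theta K/4$ for some choice of keys and addresses. Since $qB\ge cSAH$, this gives
$$\mathrm{Reg}_K\ge c\min\big\{K,\ \sqrt{SK},\ (K/\Lambda)\sqrt{mS^2AH^2/T}\big\}.$$

**The remaining term.** For $m\ge2$, put $q=\min\{m,W\}$ and use a different distribution. The first $\log_2W$ actions spell out, by their parities, an arm of the bandit in Lemma E.1. Unused strings give no reward. Each task has its own uniform good arm, so $\mathrm{gap}_m=0$ and pre-training says nothing about the test task's good arm.

With $\theta=\frac1{32}\min\{1,\sqrt{q/K}\}$, the bound (6) is at most $5/8$. The regret is then at least $c\min\{K,\sqrt{SK},\sqrt{mK}\}$. Taking the worse of the two distributions proves the theorem. ∎

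**Remark E.2.** Suppose the agent is instead given $T$ tasks in full, and Assumption 3.1 holds. Each task contributes at most $2$ to $\mathcal I_v$. Abort before exceeding $16T/m$ real tasks, and take $\theta=c\min\{1,\sqrt{q/K}\}$. The same proof gives regret $c\min\{K,\sqrt{SK}\}$ whenever $T\le c\,mSH/\Lambda^2$.

## F Omitted proof for Theorem 5.1, part 2

Fix $j\ge1$. Use the hash stage with $q=2$, so that $r\ge cSH/\Lambda$. Put
$$\ell=\lfloor H/(4\Lambda)\rfloor,\quad B=W\ell(A-1),\quad\alpha=\min\{1,B/(4n_j)\},\quad\theta=\min\{1,\sqrt{c_0r/j}\}.$$
Assumption 3.1 gives $B\ge cSAH/\Lambda$ and $B\ge12\Lambda$.

**The tasks.** At step 1, an episode survives with probability $\alpha$ and is otherwise absorbed. A surviving episode passes through the hash stage and carries the output bit $b$ through $\Lambda$ blocks. Block $t$ works as follows.

1. The parities of the first $\log_2W$ actions spell a word $w\in\mathbb Z_W$.
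2. During the next $\ell$ steps, action $0$ waits. The first other action $a$, taken at step $h$, crosses the *gate* $(w,h,a)$. This adds a hidden bit $\omega_t(w,h,a)$ to $b$ modulo $2$, and the episode idles until the block ends.
3. An episode that crosses no gate is absorbed.

Each block has $B$ gates and uses at most $2W+3$ states per step. After the last block, the episode receives reward $\mathbb I[b=y]$ and is absorbed. By Assumption 3.1, all of this fits in $H$ steps.

The label is $y=\omega_0\oplus\xi$, and it is fixed within a task. Under the null, $\omega_0$ and all gate bits are independent and uniform. The bit $\xi$ is independent of them and equals $1$ with probability $(1-\theta)/2$.

An address $v=(v_1,\dots,v_\Lambda)$ chooses one gate in each block. Its symbol is
$$\sigma_v=\omega_0\oplus\omega_1(v_1)\oplus\dots\oplus\omega_\Lambda(v_\Lambda).$$
Under $\mathbb D_{u,v}$, the Markov policy with key $u$ and gates $v$ finishes every surviving episode with $b=\omega_0$. Its expected value is $\alpha(1+\theta)/2$.

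**Information in the record.** Add every training label $y$ to the record. If some gate of $v$ has not been crossed in task $i$, then $p_{i,v}$ is uniform. Otherwise its probabilities are $(1\pm\theta)/2$, and $\mathsf h^2(p_{i,v},\mathrm{Unif})\le\theta^2$.

An episode crosses at most one gate per block. In a task with at most $B/2$ surviving episodes, at most a $2^{-\Lambda}$ fraction of the addresses have had all their gates crossed.

At most $j-1$ tasks receive more than $n_j$ episodes. In any task, more than $B/2$ of the first $n_j$ episodes survive with probability at most $e^{-B/12}$, by a Chernoff bound. The average of $\mathbb E\mathcal I_v$ over $v$ is therefore at most
$$\theta^2\big(j-1+T2^{-\Lambda}+Te^{-B/12}\big)\le\theta^2j\le c_0r.$$

**The error.** Given the record and the test task, let $F$ be the probability that $\hat\pi$ finishes the last block with $b=\omega_0$, conditional on surviving step 1. Under the null, $\omega_0$ is independent of everything that determines $b$, so $\mathbb EF\le1/2$. By Lemma D.3, $\mathbb EF\le5/8$ under the planted law.

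The test task's bit $\xi$ affects only the final reward, and it remains independent of the other variables under planting. Hence
$$\mathbb E\,V_M^{\hat\pi}\le\alpha\Big(\frac{1-\theta}2+\theta\,\mathbb EF\Big)\le\alpha\,\frac{1+\theta}2-\frac{3\alpha\theta}8.$$
For some $(u,v)$ we therefore have
$$\mathrm{Err}\ge\frac{3\alpha\theta}8\ge c\min\Big\{1,\frac{SAH}{\Lambda n_j}\Big\}\min\Big\{1,\sqrt{\frac{SH}{\Lambda j}}\Big\}.$$
Choosing the maximizing $j$ completes the proof. ∎
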